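# A maximum entropy principle for learning from experts and data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a distribution on $K$ states from $n$ observations when experts supply $d$ linear constraints, such as marginals, moments or forbidden states. Without data, the classical answer is to maximize Shannon entropy under the constraints. We determine what replaces this principle once there are data. There is a universal concave function $\varphi$ such that the minimax Kullback–Leibler risk equals the constrained maximum of $n^{-1}\sum_i\varphi(np_i)$, up to $O((d+1)\log^2(nK)/n)$. No assumption is made on $n$, $K$ or the constraints. A capped Shannon entropy gives an explicit, nearly optimal estimator. For binary symptoms with known frequencies, it is nearly optimal to average the data with an independence model whose frequencies have been inflated. Every mixture of the data with the classical maximum entropy distribution can be worse by an unbounded factor. We also determine the risk over divergence balls around an expert's guess. Finally, we construct one estimator that attains these risks, up to $(d+1)\,\mathrm{polylog}(nKd)/n$, without knowing the values of the constraints or the accuracy of the guess.

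## 1 Introduction

We want to estimate a distribution $p^\star$ on $K$ states from an i.i.d. sample of size $n$ and from what experts know about it. A typical case is a disease with $J$ binary symptoms. The medical literature gives the frequency of each symptom and excludes some combinations, but a diagnostic tool needs the probabilities of all $K=2^J$ combinations. There are usually far fewer patients than combinations.

Besson, Le Pennec and Allassonnière [1] treat this problem in two steps. They turn the experts' constraints into the distribution $p^{\rm maxent}$ of maximal Shannon entropy. They then take a barycenter of $p^{\rm maxent}$ and the empirical distribution $p_n^{\rm emp}$, with a weight determined by a confidence region. With high probability, its $L^1$ error is at most twice the smaller of the experts' error and the radius of the region. They point out that they have no guarantee for $\mathbb{KL}(p^\star\|\hat p)$, the excess loss in predicting the next patient.

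This leaves three questions open. What is the smallest risk that given constraints and $n$ observations allow? Is $p^{\rm maxent}$ the right summary of the constraints when it is going to be combined with data? Can the optimal risk be reached without knowing how far to trust the experts?

We answer these questions for the loss $\mathbb{KL}(p^\star\|\hat p)$. The smallest worst-case risk is itself a constrained maximum of an entropy, but this entropy depends on $n$. Shannon's maximizer is an appropriate summary while it predicts at most one observation in every state. Beyond that point it can be a poor one, whatever weight it receives. The trust given to each statement of the experts can be learned at a nearly parametric cost.

Section 2 defines the model and the new entropy, and section 3 reviews the literature. Section 4 states the results and solves the symptom example. The proofs are in the annexes.

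## 2 Combining expert constraints and empirical data

### 2.1 Describing what the experts know

Let $n\ge1$ and $K\ge2$. Write $\mathcal P_K$ for the probability simplex and $N_i$ for the number of observations in state $i$. Logarithms are natural, $C$ and $c$ are positive absolute constants that may change from line to line, and
$$L=\log(enK).$$

An *additive statistic* is a function $G_k(p)=\sum_i g_{k,i}(p_i)$, where each $g_{k,i}:[0,1]\to\mathbb R$ is continuous and convex. It is *linear* if $g_{k,i}(x)=T_k(i)x$. The experts name $d\ge0$ statistics and bounds $b_1,\dots,b_d$. These define the set
$$\mathcal C=\mathcal C(b)=\{p\in\mathcal P_K:\ G_k(p)\le b_k,\ k=1,\dots,d\},$$
which we assume to be nonempty.

A marginal or a moment, known exactly or within an interval, takes two linear constraints. Any list of forbidden states takes one, namely that their total mass is at most $0$. A ball around a guess $q$ of full support takes one additive constraint, whether it is measured in total variation, squared Hellinger distance, $\chi^2$ or $\mathbb{KL}(\cdot\|q)$.

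The best that can be guaranteed from both sources of information is
$$R_n(\mathcal C)=\inf_{\hat p}\ \sup_{p^\star\in\mathcal C}\ \mathbb E\,\mathbb{KL}(p^\star\|\hat p).$$

### 2.2 An entropy that depends on the sample size

Let $D(\lambda,x)=\lambda\log(\lambda/x)-\lambda+x$, with $D(0,x)=x$. For a finitely supported probability measure $\pi$ on $[0,\infty)$, draw $\Lambda\sim\pi$ and then $Y\sim\mathrm{Poisson}(\Lambda)$. Put
$$B(\pi)=\mathbb E\,D\big(\Lambda,\mathbb E[\Lambda\mid Y]\big),\qquad \varphi(x)=\sup\{B(\pi):\ \pi\text{ has mean }x\}.$$
Thus $\varphi(x)$ is the largest uncertainty that can remain about a state of expected count $x$ after its count has been seen. We define
$$H_n(p)=\frac1n\sum_{i=1}^K\varphi(np_i).$$

We have no closed form for $\varphi$, but it has a simple companion. Let
$$\psi(x)=\begin{cases}x\log(e/x),&0\le x\le1,\\ 1,&x\ge1,\end{cases}\qquad S_n(p)=\frac1n\sum_{i=1}^K\psi(np_i).$$
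We call $S_n$ the *capped entropy*. Lemma A.2 shows that $\varphi$ is concave and that $e^{-2}\psi\le\varphi\le\psi$. If all $p_i\le1/n$, then $S_n(p)=H(p)-\log n+1$, where $H$ is Shannon entropy.

The associated estimator adds capped pseudo-counts to the data:
$$p^\circ\in\arg\max_{p\in\mathcal C}S_n(p),\qquad \hat p_i^{\rm cap}\ \propto\ N_i+\min(1,np_i^\circ).\tag{1}$$
Like $p^{\rm maxent}$, it requires one concave maximization over $\mathcal C$.

## 3 Related works

### 3.1 Maximum entropy as a game

The principle of maximum entropy is due to Jaynes [2]. Topsøe [3] and Grünwald and Dawid [4] showed that $p^{\rm maxent}$ minimizes the worst-case logarithmic loss over $\mathcal C$, and [4] associates a generalized entropy with other decision problems. With a sample, minimax duality leads to a maximization over all priors on $\mathcal C$. We reduce this to a maximization over $\mathcal C$ itself, with one scalar function serving for every problem.

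### 3.2 Estimation with and without side information

Without constraints, Braess and Sauer [5] proved that $R_n(\mathcal P_K)\sim(K-1)/(2n)$ for fixed $K$. Paninski [6] gave variational upper and lower bounds when $K$ grows with $n$.

Apart from [1], the closest results with side information are recent. Balasundaram and Thangaraj [7] study squared error over a Euclidean ball around a guess. Balasundaram, Narashiman, Mathur and Thangaraj [8] study our loss over a Kullback–Leibler ball of radius $\Delta$. They obtain the upper bound $O(\min(\Delta,K/n))$ for known $\Delta$, and a lower bound of that order when the guess is uniform and $\Delta<1/4$. Theorems 4.7 and 4.8 give the risk up to an additive $\mathrm{polylog}(nK)/n$, for every guess of full support and every radius, known or not.

Han, Niles-Weed, Shen and Wu [9] use a different benchmark, the best permutation-invariant estimator, which cannot exploit statements about particular states.

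### 3.3 The minimax Bayes method

Replacing a hard constraint by a constraint on the average under a product prior is the method of Pinsker [10] and of Donoho and Johnstone [11]. Zhang [12] obtained asymptotically exact adaptation in that Gaussian setting.

The usual lower bound shrinks the constraint slightly and applies a law of large numbers to the prior. That argument is not available here. Known marginals are equalities, so there is no room to shrink, and their number grows with the problem. Our replacement is an entropic version of the Shapley–Folkman lemma [13]. It is related to the maximum entropy estimates of Barvinok and Hartigan [14] for lattice points, but it needs no nondegeneracy condition.

### 3.4 Origin of the other tools

The proof of that lemma uses Gumbel perturbations, as in [15]. Lemma B.2 verifies the central condition of [16]. Inequality (3) extends the classical analysis of Laplace's rule [17]. For adaptation we smooth the Good–Turing identity across neighbouring counts, an idea found in [18]. We then run exponential weights on midpoints, following the shifted losses of [19].

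## 4 Theoretical properties and the symptom example

### 4.1 The maximum entropy principle with data

**Theorem 4.1.** *If $\mathcal C$ is defined by $d$ linear constraints, then*
$$\Big|R_n(\mathcal C)-\max_{p\in\mathcal C}H_n(p)\Big|\le\frac{C(d+1)L^2}{n}.$$

*Proof.* See annex B.5.

**Remark 4.2.** The ratio of the two quantities tends to one whenever $n\max_{\mathcal C}H_n\gg(d+1)L^2$, whatever the ratio $K/n$. The remainder is optimal up to its logarithmic factor. Indeed, the $d=K$ constraints $p_i\le1/K$ give $R_n=0$, while $\max_{\mathcal C}H_n\ge e^{-2}d/n$ for $n\ge K$.

The explicit estimator (1) loses little. The last bound below is useful even for very small samples.

**Theorem 4.3.** *Let $S^*=\max_{\mathcal C}S_n$. For every nonempty closed convex $\mathcal C\subset\mathcal P_K$,*
$$\sup_{p^\star\in\mathcal C}\mathbb E\,\mathbb{KL}(p^\star\|\hat p^{\rm cap})\le S^*.$$
*If $\mathcal C$ is defined by $d$ linear constraints, then for every $n\ge1$,*
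$$R_n(\mathcal C)\ge e^{-2}S^*-\frac{C(d+1)L^2}{n}\qquad\text{and}\qquad R_n(\mathcal C)\ge S^*-C\log\big((d+2)\log(eK)\big).$$

*Proof.* See annex C.1.

Two classical procedures are special cases of (1). Without constraints and with $n\ge K$, it is Laplace's add-one rule. If $n\max_ip_i^{\rm maxent}\le1$, the optimality conditions for $H$ and $S_n$ coincide at $p^{\rm maxent}$. We may then take $p^\circ=p^{\rm maxent}$, and (1) is the barycenter $\frac12(p_n^{\rm emp}+p^{\rm maxent})$.

### 4.2 Symptoms with known frequencies

Let the states be $\{0,1\}^J$ with $J\ge2$. Let $\mathcal C$ be the set of distributions with marginals $\mu_1,\dots,\mu_J\in(0,\frac12]$. A larger frequency is handled by exchanging presence and absence. Write $q_u$ for the product distribution with marginals $u$, so that $p^{\rm maxent}=q_\mu$.

For $1\le n\le2^J$, let $t\ge1$ be the smallest number such that
$$u_j=\min(t\mu_j,\tfrac12)\quad\text{satisfies}\quad n\prod_j(1-u_j)\le1.$$
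Put
$$F_n=\sum_{j=1}^J\Big[\mu_j\log\frac1{u_j}+(1-\mu_j)\log\frac1{1-u_j}\Big]-\log n.$$

**Theorem 4.4.** *With $\hat p=\frac12(p_n^{\rm emp}+q_u)$,*
$$F_n-C\log J\ \le\ R_n(\mathcal C)\ \le\ \sup_{p^\star\in\mathcal C}\mathbb E\,\mathbb{KL}(p^\star\|\hat p)\ \le\ F_n+1.$$

*Proof.* See annex C.2.

The frequencies are thus inflated as data accumulate, even though they are exactly right. The data take care of the common combinations. The expert model is needed for the unseen ones, and these have more symptoms.

For equal marginals $\mu$, with $h$ the binary entropy, the risk has two phases:
$$F_n=\begin{cases}Jh(\mu)-\log n,&n\le(1-\mu)^{-J},\\[3pt] J\mu\log\dfrac1{n^{1/J}-1},&(1-\mu)^{-J}\le n\le2^J.\end{cases}$$

No choice of weight can replace the inflation.

**Proposition 4.5.** *Let all marginals equal $\mu<\frac12$, and let $n\le2^J/J$. There is $p^\star\in\mathcal C$ such that, for every sample and every $\alpha\in[0,1]$,*
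$$\mathbb{KL}\big(p^\star\,\|\,\alpha p^{\rm maxent}+(1-\alpha)p_n^{\rm emp}\big)\ge J\mu\log\frac1{4\mu(1-\mu)}-2.$$

*Proof.* See annex C.3.

**Remark 4.6.** For fixed $\mu$ and $n=\lfloor2^J/J\rfloor$, these barycenters lose at least a constant times $J$, while $R_n=O(\log J)$. For $\mu=0.05$, $n\approx2^{0.9J}$ and large $J$, the minimax risk is about $0.007J$, and the barycenters lose at least about $0.083J$. Ignoring the experts is also costly there. On a distribution in $\mathcal C$ with two atoms, Laplace's rule loses at least $\log(K/(n+1))-\log2\approx0.069J$.

### 4.3 Guesses, and experts who may be wrong

For general additive statistics, define
$$V_n(b)=\frac1n\sup\sum_{i=1}^KB(\pi_i).$$
The supremum is over *feasible* families, meaning finitely supported probability measures $\pi_i$ on $[0,n]$ such that
$$\sum_i\int\lambda\,d\pi_i=n,\qquad \sum_i\int g_{k,i}(\lambda/n)\,d\pi_i\le b_k\quad(k=1,\dots,d).$$

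**Theorem 4.7.** *For any $d$ additive constraints,*
$$V_n(b)-\frac{C(d+1)L^2}{n}\le R_n(\mathcal C(b))\le V_n(b)+\frac{CL^2}{n}.$$

*Proof.* See annexes B.3 and B.4.

The bounds $b$ may be wrong or missing, and some statistics may be irrelevant. For $A\subset\{1,\dots,d\}$, let
$$\mathcal C_A(p^\star)=\{p\in\mathcal P_K:\ G_k(p)\le G_k(p^\star)\text{ for all }k\in A\}.$$
This is the set that a perfect expert would report using the statistics in $A$.

**Theorem 4.8.** *There is an estimator $\hat p$, depending only on the sample and on the functions $g_{k,i}$, such that for every $p^\star\in\mathcal P_K$,*
$$\mathbb E\,\mathbb{KL}(p^\star\|\hat p)\le\min_A\Big\{R_n(\mathcal C_A(p^\star))+\frac{C(|A|+1)\,(L+\log(d+1))\,L^8}{n}\Big\}.$$

*Proof.* See annex D.

**Remark 4.9.** Take the single statistic $\mathbb{KL}(\cdot\|q)$, and let $\Delta=\mathbb{KL}(p^\star\|q)$ be the unknown error of the guess. Up to $CL^9/n$, the risk of $\hat p$ is at most the minimax risk of a statistician who is told $\Delta$. In particular,
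$$\mathbb E\,\mathbb{KL}(p^\star\|\hat p)\le\min\{\mathbb{KL}(p^\star\|q),\ R_n(\mathcal P_K)\}+CL^9/n.$$
This is a guarantee of the kind sought in [1], for the loss left open there and with leading constant one.

## 5 Conclusion and perspectives

Under a moderate number of linear constraints, the optimal risk from experts and data is the maximum of the entropy $H_n$. The capped entropy turns this into an explicit method, with Jaynes's distribution at one end and Laplace's rule at the other. In the minimax sense, the numerical values quoted by experts are worth only a nearly parametric term. Any larger gain comes from their choice of statistics and guesses.

Several points remain open. We have not optimized the powers of $L$. The estimators that attain the exact value, and the adaptive one, are not claimed to be computationally efficient. Convexity of the statistics excludes constraints such as a bound on the size of an unknown support.

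## A Preliminary results on a single state

Throughout the annexes,
$$\varepsilon=e^{-10L},\qquad \ell=\sqrt{10L},\qquad \delta=n^2L^8\varepsilon,$$
so that $K^2\delta\le1$. We write $P_\lambda$ for the Poisson probabilities. A pair $(\lambda,j)$ is *typical* if $|\sqrt\lambda-\sqrt j|\le\ell$. We use four standard facts.

* **(F1)** For $x\in\mathbb R_+^K$ with sum $X>0$, we have $\sum_iD(np_i,x_i)=n\,\mathbb{KL}(p\|x/X)+D(n,X)$. Upper bounds may therefore be proved for unnormalized estimators.
* **(F2)** If $Y$ is Poisson or binomial with mean $\lambda$, then $\mathbb P(|\sqrt Y-\sqrt\lambda|>t)\le2e^{-t^2}$. This follows from Chernoff's bound and $D(y,\lambda)\ge(\sqrt y-\sqrt\lambda)^2$. Hence $(\lambda,Y)$ is atypical with probability at most $2\varepsilon$.
* **(F3)** The multinomial probability of $N$ is at most $e\sqrt n\prod_iP_{np_i}(N_i)$, because $P_n(n)\ge1/(e\sqrt n)$.
* **(F4)** The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [20].

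### A.1 Regular rules

A *rule* is a map $f:\{0,1,\dots\}\to[0,\infty)$. Its risk is $r(f,\lambda)=\sum_jP_\lambda(j)D(\lambda,f(j))$. The posterior mean minimizes the average risk, so $B(\pi)=\min_f\int r(f,\lambda)\,d\pi$.

Call $f$ *regular* if $f(j)\ge\varepsilon$ and $|\sqrt{f(j)}-\sqrt j|\le\ell$ for all $j$. Regular rules form a compact convex set in the product topology.

**Lemma A.1.** *There is $\sigma=CnL\ge n$ such that every regular rule $f$ satisfies (i)–(iii).*

1. *On typical pairs, $D(\lambda,f(j))\le CL^2$. If $Y$ is Poisson or binomial with mean $\lambda\ge0$, atypical values contribute at most $C\delta$ to $\mathbb ED(\lambda,f(Y))$. In particular, $r(f,\lambda)\le CL^2$.*
2. *If $Y\sim\mathrm{Bin}(n,p)$, then $|\mathbb ED(np,f(Y))-r(f,np)|\le CL^2p+C\delta$.*
3. *For $\lambda,\lambda'\in[0,n]$, we have $|r(f,\lambda)-r(f,\lambda')|\le\sigma|\lambda-\lambda'|+C\delta$.*

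*Moreover, (iv) for every rule $f$ there is a regular $\tilde f$ with $r(\tilde f,\lambda)\le r(f,\lambda)+C\delta$ for all $\lambda\ge0$.*

*Proof.* From $D(\lambda,x)=\int_\lambda^x(1-\lambda/z)\,dz$ we get
$$D(\lambda,x)\le(\sqrt\lambda-\sqrt x)^2\big(2+\log_+(\lambda/x)\big).$$
Put $t=|\sqrt\lambda-\sqrt j|$ and $x=f(j)$. Then $|\sqrt\lambda-\sqrt x|\le t+\ell$ and $\lambda/x\le(1+(t+\ell)/\sqrt\varepsilon)^2$. Therefore
$$D(\lambda,f(j))\le C(L+t^2)^2.\tag{2}$$
Integrating with (F2) gives (i). Then (F4), applied to the typical part, gives (ii).

For (iii), write $r(f,\lambda)=\lambda\log\lambda-\lambda+\mathbb Ef(Y)-\lambda\mathbb E\log f(Y)$. We have $f(j)\le2j+2\ell^2$ and $|\log f(j)|\le C(L+\log(1+j))$. Since $\frac d{d\lambda}\mathbb E\Phi(Y)=\mathbb E[\Phi(Y+1)-\Phi(Y)]$, the last three terms are $CnL$-Lipschitz on $[0,n]$. The first term is $CL$-Lipschitz on $[\varepsilon,n]$ and varies by at most $CL\varepsilon$ on $[0,\varepsilon]$.

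For (iv), project $f(j)$ onto the interval $\{x\ge0:|\sqrt x-\sqrt j|\le\ell\}$, then take the maximum with $\varepsilon$. On a typical pair the projection does not increase the loss. The second step adds at most $\varepsilon$, since $\partial_xD\le1$. Atypical pairs are covered by (i). ∎

By (2) and dominated convergence, $r(f,\lambda)$ is continuous in the regular rule $f$. It is also convex in $f$ and continuous in $\lambda$.

### A.2 The function $\varphi$

Let $Y$ be Poisson or binomial with mean $\lambda$, and let $0<a\le1$. We have $Y+a\ge a(Y+1)$ and $\mathbb E[\lambda/(Y+1)]\le1$. Jensen's inequality gives
$$\mathbb ED(\lambda,Y+a)=a+\lambda\,\mathbb E\log\frac{\lambda}{Y+a}\le a+\lambda\log\frac1a.\tag{3}$$
Note also that
$$\psi(x)=\inf_{0<a\le1}\{a+x\log(1/a)\},\tag{4}$$
with the infimum attained at $a=\min(1,x)$ when $x>0$.

Let $\varphi_n$ be defined like $\varphi$, using only priors supported on $[0,n]$.

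**Lemma A.2.** *The function $\varphi$ is concave, nondecreasing and continuous. It satisfies $e^{-2}\psi\le\varphi\le\psi$, and*
$$\varphi(x)\ge e^{-t}\big(\psi(x)-x\log(e/t)\big)\qquad(0<t\le1).\tag{5}$$
*For $0\le x\le n$, we have $0\le\varphi(x)-\varphi_n(x)\le CL^2x/n+C\delta$.*

*Proof.* The functional $B$ is an infimum of linear functionals, so $B$ and $\varphi$ are concave. By (3) and (4), $0\le\varphi\le\psi\le1$. Monotonicity and continuity follow.

For $0<x\le t$, take the prior with mass $x/t$ at $t$ and the rest at $0$. Only $Y=0$ contributes to $B$, and direct computation gives
$$\varphi(x)\ge xe^{-t}\log\big(1+(t/x-1)e^t\big)\ge xe^{-t}\log(t/x).$$
This proves (5) for $x\le t$. For $x>t$, the right side of (5) is nonpositive. Taking $t=2$ in the first inequality gives $\varphi\ge e^{-2}\psi$ on $[0,1]$, and monotonicity extends this to all $x$.

Finally, let $\pi$ have mean $x\le n$. Its mass above $n$ is at most $x/n$. Move that mass to $0$, obtaining $\pi'$. Applying Lemma A.1(iv) and (i) to the Bayes rule of $\pi'$ gives $B(\pi)\le B(\pi')+CL^2x/n+C\delta$. Restore the mean by mixing $\pi'$ with a point mass at $n$, of weight at most $x/n$. Since $B$ is concave and lies in $[0,1]$, this lowers $B$ by at most $x/n$. ∎

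## B Proof of the exact formulas for the risk

### B.1 An entropic Shapley–Folkman lemma

The classical lemma provides one configuration whose sum can be brought to a given point by convexifying a few summands. We need a set of such configurations whose probability is not too small.

**Lemma B.1.** *For $i=1,\dots,K$, let $\pi_i$ be a probability measure whose support $A_i$ has at most $M$ points, and let $v_i:A_i\to\mathbb R^s$. There are a set $I$ of at most $s$ indices and a set $\mathcal E\subset\prod_{i\notin I}A_i$ such that*
$$\Big(\bigotimes_{i\notin I}\pi_i\Big)(\mathcal E)\ge(4KM)^{-5s},$$
*and such that for each $\xi\in\mathcal E$ there are probability measures $\nu_i$ on $A_i$, $i\in I$, with*
$$\sum_{i\notin I}v_i(\xi_i)+\sum_{i\in I}\int v_i\,d\nu_i=\sum_{i=1}^K\int v_i\,d\pi_i.\tag{6}$$

*Proof.* Center the vectors, so that $\int v_i\,d\pi_i=0$. Passing to their span, we may assume that they span $\mathbb R^s$. The case $s=0$ is trivial.

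Let $\gamma_i(a)$ be independent Gumbel variables, with distribution function $\exp(-e^{-x})$. Put $c_i(a)=\log\pi_i(a)+\gamma_i(a)$. Consider the linear program
$$\text{maximize }\sum_i\int c_i\,d\nu_i\quad\text{over probability measures }\nu_i\text{ on }A_i\text{ with }\sum_i\int v_i\,d\nu_i=0.$$
It is feasible and bounded. Its $K+s$ equality constraints are independent: if $y_i+\theta\cdot v_i(a)=0$ for all $i,a$, then averaging under $\pi_i$ gives $y_i=0$, and so $\theta=0$.

The program therefore has a basis of $K+s$ columns that is both primal and dual feasible. Take the first such basis in a fixed order, with solutions $\nu$ and $(y,\theta)$. Then
$$c_i(a)-\theta\cdot v_i(a)\le y_i,\tag{7}$$
with equality on the basic columns. These include the support of $\nu$.

Every index has at least one basic column. Let $I$ be the set of indices with at least two, and let $\tau$ be the set of their basic columns. Then $|I|\le s$ and $|\tau|=|I|+s\le2s$. For $i\notin I$, the measure $\nu_i$ is a point mass at some $\xi_i$, and $y_i$ occurs in only one basic equation. The equations indexed by $\tau$ thus form an invertible system in $((y_i)_{i\in I},\theta)$. Hence *$\theta$ is determined by $\tau$ and $(c_i)_{i\in I}$*.

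Let $\Omega$ be the event that all $|\gamma_i(a)|\le\log(4KM)$. It has probability at least $\frac12$. Since the entropy of $\pi_i$ is at most $\log M$, on $\Omega$ we have
$$\max_ac_i(a)-\int c_i\,d\pi_i\le3\log(4KM).$$
By (7), $\int(c_i-\theta\cdot v_i)\,d\nu_i=y_i\ge\int c_i\,d\pi_i$. So on $\Omega$,
$$-\theta\cdot\sum_{i\notin I}v_i(\xi_i)=\sum_{i\in I}\theta\cdot\int v_i\,d\nu_i\le3s\log(4KM).\tag{8}$$

There are at most $(KM+1)^{2s}$ possible sets $\tau$. Fix one that occurs together with $\Omega$ with probability at least
$$\tfrac12(KM+1)^{-2s}\ge(4KM)^{-2s}.$$
This fixes $I$. Let $\mathcal E$ be the set of all $\xi$ for which (6) can be solved.

Now condition only on $(c_i)_{i\in I}$. Let $\theta$ be the vector determined by these variables and the fixed $\tau$. For $i\notin I$, the maximizers of $c_i-\theta\cdot v_i$ are almost surely unique, and they are independent. By the Gumbel-max identity, their laws are
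$$\frac{\pi_i(a)e^{-\theta\cdot v_i(a)}}{\int e^{-\theta\cdot v_i}d\pi_i}\le\pi_i(a)e^{-\theta\cdot v_i(a)},$$
where the inequality is Jensen's. If $\Omega$ and $\tau$ occur, these maximizers form a point of $\mathcal E$ that satisfies (8). Summing over such points gives
$$(4KM)^{-2s}\le(4KM)^{3s}\Big(\bigotimes_{i\notin I}\pi_i\Big)(\mathcal E).\qquad∎$$

### B.2 An exponential inequality for the mean

**Lemma B.2.** *Let $\Lambda\ge0$ have mean $\mu$ and satisfy $|\sqrt\Lambda-\sqrt\mu|\le2\ell$. With $\eta_0=1/(18\ell)^2$, for every $x\ge0$,*
$$\mathbb E\exp\big(\eta_0[D(\Lambda,\mu)-D(\Lambda,x)]\big)\le1.$$

*Proof.* The case $\mu=0$ is immediate, and $x=0$ follows by Fatou's lemma. Otherwise put $u=\log(x/\mu)$. We must show that $\log\mathbb Ee^{\eta_0u\Lambda}\le\eta_0\mu(e^u-1)$.

If $\sqrt\mu\le16\ell$, then $\eta_0\Lambda\le1$. Convexity gives $e^{\eta_0u\Lambda}\le1+\eta_0\Lambda(e^u-1)$, and the claim follows.

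If $\sqrt\mu>16\ell$, then $|\Lambda-\mu|\le W:=5\ell\sqrt\mu\le\mu/3$. Hoeffding's lemma and the trivial bound give
$$\log\mathbb Ee^{\eta_0u(\Lambda-\mu)}\le\min\Big(\frac{\eta_0^2u^2W^2}2,\ \eta_0|u|W\Big)\le\frac{\eta_0\mu}3\min(u^2,|u|)\le\eta_0\mu(e^u-1-u).\qquad∎$$

### B.3 The lower bound in Theorem 4.7

**Step 1: discretization.** Choose a feasible family with $\sum_iB(\pi_i)\ge nV_n(b)-1$. In each interval $[k\varepsilon,(k+1)\varepsilon)$, move the mass of $\pi_i$ to its conditional mean. Jensen's inequality preserves feasibility. By Lemma A.1(iii) and (iv), applied to the new Bayes rule, $B(\pi_i)$ decreases by at most $C\delta$. We may thus assume that each support has at most $e^{CL}$ points and that $\sum_iB(\pi_i)\ge nV_n(b)-C$.

For $\Lambda\sim\pi_i$ and $Y\sim\mathrm{Poisson}(\Lambda)$, set
$$f_i(j)=\mathbb E[\Lambda\mid Y=j,\ (\Lambda,j)\text{ typical}],$$
with $f_i(j)=j$ if this event is null. The rule $\tilde f_i=\max(f_i,\varepsilon)$ is regular.

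**Step 2: a prior supported exactly on $\mathcal C(b)$.** Apply Lemma B.1 with $s=d+2$ and
$$v_i(\lambda)=\big(\lambda,\ g_{1,i}(\lambda/n),\dots,g_{d,i}(\lambda/n),\ r(\tilde f_i,\lambda)\big).$$
For $\xi\in\mathcal E$, fix a solution $\nu$ of (6). Put $p_i(\xi)=\xi_i/n$ for $i\notin I$, and $p_i(\xi)=\frac1n\int\lambda\,d\nu_i$ for $i\in I$. The first $d+1$ coordinates of (6) and Jensen's inequality show that $p(\xi)\in\mathcal C(b)$. The last coordinate and Lemma A.1(i) give
$$\sum_{i\notin I}r(\tilde f_i,\xi_i)\ge nV_n(b)-CsL^2\qquad(\xi\in\mathcal E).\tag{9}$$

Let $\mathbb Q$ be the law of $(\xi,N)$ when $\xi$ is drawn from $\bigotimes_{i\notin I}\pi_i$ conditioned on $\mathcal E$, and $N$ is multinomial with parameters $n$ and $p(\xi)$.

**Step 3: comparison with independent states.** Define a second law $\mathbb P$. The pairs $(\xi_i,N_i)$, $i\notin I$, are independent, with $\xi_i\sim\pi_i$ and $N_i\sim\mathrm{Poisson}(\xi_i)$. The counts $N_i$, $i\in I$, are independent of them and of each other, and uniform on $\{0,\dots,n\}$. By (F3) and Lemma B.1,
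$$\frac{d\mathbb Q}{d\mathbb P}\le e\sqrt n\,(n+1)^s(4Ke^{CL})^{5s}\le e^{CsL}.\tag{10}$$

Let $\hat p$ be any estimator with finite risk under $\mathbb Q$. By convexity we may take it to be deterministic. Put $x=n\hat p$, and extend it arbitrarily to count vectors whose sum is not $n$. Let $\mathcal T$ be the event that all pairs $(\xi_i,N_i)$, $i\notin I$, are typical. Define $Z=0$ outside $\mathcal T$, and on $\mathcal T$ set
$$Z=\sum_{i\notin I}\big[D(\xi_i,f_i(N_i))-D(\xi_i,x_i(N))\big].$$
Under $\mathbb P$, given $N$ and $\mathcal T$, the $\xi_i$ are independent with means $f_i(N_i)$, and they satisfy the hypothesis of Lemma B.2. Hence $\mathbb E_{\mathbb P}e^{\eta_0Z}\le1$. By (10) and Jensen's inequality,
$$\mathbb E_{\mathbb Q}Z\le CsL/\eta_0\le CsL^2.$$

Since $D\ge0$ and $D(\lambda,\tilde f_i)\le D(\lambda,f_i)+\varepsilon$, it follows that
$$n\,\mathbb E_{\mathbb Q}\mathbb{KL}(p(\xi)\|\hat p)\ge\mathbb E_{\mathbb Q}\Big[1_{\mathcal T}\sum_{i\notin I}D(\xi_i,\tilde f_i(N_i))\Big]-CsL^2.$$
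We have $\mathbb Q(\mathcal T^c)\le2K\varepsilon$. By Lemma A.1(i), removing the indicator changes the expectation by at most $CK^2\delta$. Given $\xi$, each $N_i$ with $i\notin I$ is binomial with mean $\xi_i$. By Lemma A.1(ii), replacing the binomial risks by $r(\tilde f_i,\xi_i)$ costs at most $CL^2$ in total. Now (9) gives $nR_n(\mathcal C(b))\ge nV_n(b)-CsL^2$. ∎

### B.4 The upper bound in Theorem 4.7

We use the following form of Fan's minimax theorem [21]. Suppose a real payoff is convex and continuous in a variable ranging over a compact convex set, and affine in a second variable ranging over a convex set. Then the minimum over the first and the supremum over the second may be exchanged.

Apply this to $\sum_i\int r(f_i,\lambda)\,d\pi_i$, with regular rules and feasible families. By Lemma A.1(iv), there are regular rules $f_i^\circ$ such that
$$\sum_i\int r(f_i^\circ,\lambda)\,d\pi_i\le nV_n(b)+C\qquad\text{for every feasible family.}\tag{11}$$
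For $p^\star\in\mathcal C(b)$, the point masses at $np_i^\star$ are feasible. By Lemma A.1(ii) and (F1), the estimator $\hat p_i\propto f_i^\circ(N_i)$ has risk at most $V_n(b)+CL^2/n$. ∎

### B.5 Proof of Theorem 4.1

For linear constraints, a family is feasible exactly when its vector of means lies in $n\mathcal C$. Thus $nV_n(b)=\sup_{p\in\mathcal C}\sum_i\varphi_n(np_i)$. By Lemma A.2, this is within $CL^2$ of $n\max_{\mathcal C}H_n$. Theorem 4.7 completes the proof. ∎

## C Proof of the results on explicit estimators

### C.1 Proof of Theorem 4.3

Since $\psi'(0+)=\infty$, a coordinate with $p_i^\circ=0$ vanishes on all of $\mathcal C$ and can be ignored. For the other coordinates put $a_i=\min(1,np_i^\circ)$, so that $\psi'(np_i^\circ)=\log(1/a_i)$. By (F1), (3) and (4),
$$\mathbb E\,\mathbb{KL}(p^\star\|\hat p^{\rm cap})\le\sum_i\Big[\frac{a_i}n+p_i^\star\log\frac1{a_i}\Big]=S_n(p^\circ)+\sum_i\psi'(np_i^\circ)(p_i^\star-p_i^\circ).$$
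The last sum is nonpositive because $p^\circ$ is a maximizer. This proves the upper bound.

The first lower bound follows from Theorem 4.1 and $\varphi\ge e^{-2}\psi$.

For the second, taking $a=1/K$ in (4) gives $S_n\le\log(eK)$. When $S_n(p)\ge1$, summing (5) with $t=1/S_n(p)$ gives
$$H_n(p)\ge S_n(p)-2-\log\log(eK).$$
This inequality is trivial when $S_n(p)<1$. Let $n_0=\lceil(d+1)\log^2(e(d+1)K)\rceil$. For $n\ge n_0$, the remainder in Theorem 4.1 is at most $C$, and the claim follows.

For $n<n_0$, we have $R_n\ge R_{n_0}$. Replacing $a$ by $an/n_0$ in (4) shows that $S_n\le S_{n_0}+\log(n_0/n)$. Since $\log n_0\le C\log((d+2)\log(eK))$, the claim follows from the case $n=n_0$. ∎

### C.2 Proof of Theorem 4.4

The pseudo-counts $a_x=nq_u(x)$ are at most $n\prod_j(1-u_j)\le1$, and they sum to $n$. Also $\hat p(x)\propto N_x+a_x$. By (F1) and (3), the risk at any $p^\star\in\mathcal C$ is at most
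$$1+\sum_xp^\star(x)\log\frac1{nq_u(x)}=1+F_n.$$

By Theorem 4.3 with $d=2J$, it remains to show that $S^*\ge F_n$.

There is $p\in\mathcal C$ with $p\ge q_u/t$. If $t=1$, take $p=q_u$. If $t>1$, take
$$p=q_u/t+(1-1/t)\,q_{u'},\qquad u_j'=\frac{t\mu_j-u_j}{t-1}\in[0,\tfrac12].$$
The function $\psi$ is nondecreasing and satisfies $\psi(x)\ge x\log(1/x)$. Hence
$$S_n(p)\ge\frac{H(q_u)-\log n}{t}.$$
If $t=1$, the right side is $F_n$. If $t>1$, minimality of $t$ gives $n\prod_j(1-u_j)=1$. Terms with $u_j=\frac12$ vanish in the sums below, so
$$H(q_u)-\log n=\sum_ju_j\log\frac{1-u_j}{u_j}=t\sum_j\mu_j\log\frac{1-u_j}{u_j}=tF_n.\qquad∎$$

### C.3 Proof of Proposition 4.5

Let $p^\star$ be the mixture of the uniform distribution, with weight $2\mu$, and the point mass at $(0,\dots,0)$. Then $p^\star\in\mathcal C$ and $H(p^\star)\le\log2+2\mu J\log2$.

On an unseen state $x$, every barycenter $\hat p$ satisfies $\hat p(x)\le q_\mu(x)$. At most $n$ states are seen, and $q_\mu\ge\mu^J$. Therefore
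$$\sum_xp^\star(x)\log\frac1{\hat p(x)}\ge2\mu\Big[\frac J2\log\frac1{\mu(1-\mu)}-\frac{nJ}{2^J}\log\frac1\mu\Big].$$
Subtract $H(p^\star)$, and use $nJ\le2^J$ and $2\mu\log(1/\mu)\le1$. ∎

## D Proof of the adaptation theorem

We first show that $e^{C(d+1)L}$ estimators suffice for all values of $b$. We then aggregate them without setting aside any data.

### D.1 A small family of nearly minimax rules

**Lemma D.1.** *Given $d$ additive statistics, there is a list of at most $e^{C(d+1)L}$ vectors $(f_1,\dots,f_K)$ of regular rules with the following property. Whenever $\mathcal C(b)\ne\emptyset$, some vector in the list satisfies*
$$\sum_ir(f_i,np_i)\le nV_n(b)+C\qquad\text{for all }p\in\mathcal C(b).$$

*Proof.* For $\theta\in\mathbb R\times\mathbb R_+^d$, put
$$h_i^\theta(\lambda)=\theta_0\frac\lambda n+\sum_k\theta_kg_{k,i}(\lambda/n),\qquad \Psi_i^\theta(f)=\max_{0\le\lambda\le n}\big[r(f,\lambda)-h_i^\theta(\lambda)\big].$$
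For $p\in\mathcal C(b)$ and any regular rules,
$$\sum_ir(f_i,np_i)\le\sum_i\Psi_i^\theta(f_i)+\theta\cdot(1,b).\tag{12}$$

**Existence of multipliers.** Take $f^\circ$ from (11). For each $i$, form the convex hull of the points
$$\big(r(f_i^\circ,\lambda),\ \lambda/n,\ g_{1,i}(\lambda/n),\dots,g_{d,i}(\lambda/n)\big),\qquad\lambda\in[0,n].$$
The sum of these compact sets and the cone $\{0\}^2\times\mathbb R_+^d$ is closed and convex. It omits $(T,1,b)$, where $T$ is the right side of (11) plus one. It contains $(T',1,b)$ for some $T'<T$.

Separate $(T,1,b)$ strictly from this set. The point $(T',1,b)$ shows that the first coefficient of the separating functional is positive, so we can write the functional as $(1,-\theta)$. The cone forces $\theta_k\ge0$ for $k\ge1$. We obtain
$$\sum_i\min_{f\text{ regular}}\Psi_i^\theta(f)+\theta\cdot(1,b)\le T\le nV_n(b)+C.\tag{13}$$

**Counting multipliers.** We have no bound on the size of $\theta$, so we count sign patterns. Put
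$$\bar h_i^\theta(\lambda)=\min_{\lambda'\in[0,n]}\big\{h_i^\theta(\lambda')+\sigma|\lambda-\lambda'|\big\}.$$
This function is convex, and its right derivative is that of $h_i^\theta$ clipped to $[-\sigma,\sigma]$. By Lemma A.1(iii), replacing $h_i^\theta$ by $\bar h_i^\theta$ changes $\Psi_i^\theta(f)$ by at most $C\delta$, uniformly in $f$.

Consider the affine functions
$$\theta\mapsto(h_i^\theta)'_+(\lambda)-z,\qquad i\le K,\quad\lambda\in\varepsilon\mathbb Z\cap(0,n),\quad z\in\varepsilon\mathbb Z\cap[-\sigma,\sigma].$$
There are $M\le e^{CL}$ of them. On $\mathbb R^{d+1}$ they have at most $(2M+1)^{d+1}$ sign patterns. For each pattern that occurs in $\mathbb R\times\mathbb R_+^d$, choose a representative $\theta'$. Put in the list a vector of regular minimizers of the $\Psi_i^{\theta'}$.

Suppose $\theta$ and $\theta'$ have the same pattern. Then the right derivatives of $\bar h_i^\theta$ and $\bar h_i^{\theta'}$ differ by at most $\varepsilon$ on the grid. Both are monotone and bounded by $\sigma$, so their $L^1$ distance is at most $n\varepsilon+C\sigma\varepsilon\le C\delta$. Consequently $\Psi_i^\theta-\Psi_i^{\theta'}$ is within $C\delta$ of a constant. The listed rule therefore minimizes $\Psi_i^\theta$ up to $C\delta$. Combining this with (12) and (13) proves the lemma. ∎

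### D.2 Estimating a difference of risks from one count

Fix $\lambda\in[0,n]$ and let $Y\sim\mathrm{Poisson}(\lambda)$. For regular rules $f,f'$, put $u=\log(f/f')$ and
$$\rho^2(f,f')=\mathbb E\Big[\big(\sqrt{f(Y)}-\sqrt{f'(Y)}\big)^2+\lambda u(Y)^2\Big].$$
Regularity gives $|u(j)|\le CL$ for all $j$, and $|u(j)|\le C\ell/\sqrt j$ for $j\ge4\ell^2$.

**Lemma D.2.** *There is a function $\hat r(f;y)$, not depending on $\lambda$, with the following property. If $f,f'$ are regular and agree for $j>n$, then $a(y)=\hat r(f;y)-\hat r(f';y)$ satisfies*
$$\big|\mathbb Ea(Y)-r(f,\lambda)+r(f',\lambda)\big|\le C\delta,\qquad|a|\le CL^4,\qquad\mathbb Ea(Y)^2\le CL^7\rho^2(f,f')+C\delta.$$

*Proof.* Let $m=\lceil20L\rceil$, $j_0=4m^2\ell^2$ and $\beta_j=\max(1,\lfloor\sqrt j/(m\ell)\rfloor)$. For $|\omega|\le\pi$, put
$$\Gamma_j(\omega)=\Big(\frac{\sin(\beta_j\omega/2)}{\beta_j\sin(\omega/2)}\Big)^4.$$
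This is the characteristic function of $U_1-U_2+U_3-U_4$, with the $U_k$ independent and uniform on $\{1,\dots,\beta_j\}$. It satisfies $1-\Gamma_j\le\beta_j^2\omega^2$ and $0\le\Gamma_j\le\min(1,(\pi/(\beta_j|\omega|))^4)$.

Let $\kappa_j:\mathbb Z\to\mathbb R$ have Fourier series $1-(1-\Gamma_j)^m$, which lies between $0$ and $\min(1,m\Gamma_j)$. It is supported on $|z|\le2m(\beta_j-1)$, and Fourier inversion gives
$$|\kappa_j|\le\min(1,Cm/\beta_j),\qquad|\kappa_j(z+1)-\kappa_j(z)|\le Cm/\beta_j^2.\tag{14}$$
For $j<j_0$, it is the indicator of $0$. Define
$$\hat r(f;y)=\sum_{j=0}^n\Big[\kappa_j(j-y)f(j)-(j+1)\kappa_j(j+1-y)\log f(j)\Big].$$
A term with $j\ge j_0$ vanishes unless
$$|j-y|\le2\sqrt j/\ell.\tag{15}$$

**Bias.** We claim that $|\mathbb E\kappa_j(z-Y)-P_\lambda(z)|\le4\varepsilon$ for $z\in\{j,j+1\}$. For $j<j_0$ the difference is zero.

If $j\ge j_0$ and $\lambda<j/4$, then every $y$ satisfying (15) is atypical, including $y=z$. Both terms are then at most $2\varepsilon$ in absolute value.

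If $j\ge j_0$ and $\lambda\ge j/4$, we use $|\mathbb Ee^{i\omega Y}|\le e^{-\lambda\omega^2/5}$ on $[-\pi,\pi]$. By Fourier inversion, the difference is at most
$$\sup_\omega(\beta_j^2\omega^2)^me^{-\lambda\omega^2/5}\le\Big(\frac{5m\beta_j^2}{e\lambda}\Big)^m\le e^{-m}\le\varepsilon.$$
This proves the claim. Since $(j+1)P_\lambda(j+1)=\lambda P_\lambda(j)$, summing over $j\le n$ bounds the bias of $a$ by $Cn^2L\varepsilon\le C\delta$.

**Small counts.** The terms with $j<j_0$ contribute
$$a_0(y)=(f-f')(y)\,1_{y<j_0}-y\,u(y-1)\,1_{0\le y-1<j_0}.$$
Since $j_0\le CL^3$, we have $|a_0|\le CL^4$. Below $j_0$, we also have $|f-f'|\le C\sqrt{j_0}\,|\sqrt f-\sqrt{f'}|$. With the identity $\mathbb E[Y^2\Phi(Y-1)]=\lambda\mathbb E[(Y+1)\Phi(Y)]$, this gives $\mathbb Ea_0(Y)^2\le CL^3\rho^2(f,f')$.

**Large counts.** Let $a_1=a-a_0$. For $j\ge j_0$, the mean value theorem gives $(f-f')(j)=z_ju(j)$ with $|z_j-j|\le3\ell\sqrt j$. By (14), the $j$-th term of $a_1$ is at most
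$$C|u(j)|\Big(\frac{m\ell\sqrt j}{\beta_j}+\frac{mj}{\beta_j^2}\Big)\le CL^4|u(j)|$$
in absolute value. For given $y$, at most $C\sqrt y/\ell$ indices $j\ge j_0$ satisfy (15), and each has $|u(j)|\le C\ell/\sqrt y$. So $|a_1|\le CL^4$. By Cauchy–Schwarz,
$$a_1(y)^2\le CL^8\frac{\sqrt y}{\ell}\sum_{j\ge j_0\text{ satisfying (15)}}u(j)^2.$$

Suppose that $(\lambda,y)$ is typical and that $j\ge j_0$ satisfies (15). Then $j$, $y$ and $\lambda$ are within constant factors of each other. Every $z$ between $j$ and $y$ has $|\log(\lambda/z)|\le C\ell/\sqrt j$. Since $P_\lambda(z)/P_\lambda(z-1)=\lambda/z$, it follows that $P_\lambda(y)\le CP_\lambda(j)$.

Each $j$ is paired with at most $C\sqrt j/\ell$ values of $y$. Typical values therefore contribute at most $CL^8\ell^{-2}\lambda\,\mathbb Eu(Y)^2\le CL^7\rho^2(f,f')$ to $\mathbb Ea_1(Y)^2$. Atypical values contribute at most $CL^8\varepsilon$. ∎

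### D.3 Aggregation along the states

**Lemma D.3.** *Let $(f_{k,1},\dots,f_{k,K})_k$ be a finite list of vectors of regular rules, with positive weights $w_{1,k}$ summing to one. There is an estimator $x(N)$ with positive coordinates such that, for every $p^\star$ and every $k$,*
$$\mathbb E\sum_iD(np_i^\star,x_i)\le\mathbb E\sum_iD(np_i^\star,f_{k,i}(N_i))+CL^8\Big(L+\log\frac1{w_{1,k}}\Big).$$

*Proof.* Counts never exceed $n$, so we may set $f_{k,i}(j)=j$ for $j>n$. Write $f\oplus f'=(\frac12\sqrt f+\frac12\sqrt{f'})^2$. Let $\eta=c_0L^{-8}$, with $c_0$ a small absolute constant. For $i=1,\dots,K$ in turn, define
$$\bar f_i=\Big(\sum_kw_{i,k}\sqrt{f_{k,i}}\Big)^2,\qquad x_i=\bar f_i(N_i),\qquad a_{i,k}=\hat r(\bar f_i;N_i)-\hat r(\bar f_i\oplus f_{k,i};N_i),$$
$$Z_i=\sum_kw_{i,k}e^{\eta a_{i,k}},\qquad w_{i+1,k}=w_{i,k}e^{\eta a_{i,k}}/Z_i.$$
All the rules that appear are regular and agree for $j>n$.

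Fix $k$, and put $\lambda_i=np_i^\star$. Let
$$X_i=\big[D(\lambda_i,x_i)-D(\lambda_i,f_{k,i}(N_i))\big]\,1_{(\lambda_i,N_i)\text{ typical}},\qquad U_i=\tfrac12X_i-a_{i,k}.$$
Since $w_{K+1,k}\le1$,
$$\frac\eta2\sum_iX_i\le\log\frac1{w_{1,k}}+\sum_i\log Z_i+\eta\sum_iU_i.\tag{16}$$

We first bound the last two sums when the $N_i$ are independent Poisson variables. Condition on $N_1,\dots,N_{i-1}$, and drop $i$ and $\lambda$ from the notation. The risk $r$ is convex in $\sqrt f$. Since $|u|\le CL$, it satisfies
$$\frac{r(f)+r(f')}2-r(f\oplus f')=\mathbb E\Big[\frac{(\sqrt f-\sqrt{f'})^2}4+2\lambda\log\cosh\frac u4\Big]\ge\frac cL\rho^2(f,f').\tag{17}$$

**The term $Z$.** Put $f_l'=\bar f\oplus f_l$. The square roots of the rules $\bar f\oplus f_l'$ average to $\sqrt{\bar f}$ under $w$, so $\sum_lw_lr(\bar f\oplus f_l')\ge r(\bar f)$. Averaging (17) over the pairs $(\bar f,f_l')$ therefore gives
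$$\sum_lw_lr(f_l')-r(\bar f)\ge\frac cL\sum_lw_l\rho^2(\bar f,f_l').$$
Use Lemma D.2 and the inequality $e^z\le1+z+z^2$ for $|z|\le1$. For small $c_0$,
$$\mathbb EZ\le1+\Big(CL^7\eta^2-\frac{c\eta}L\Big)\sum_lw_l\rho^2(\bar f,f_l')+C\delta\le1+C\delta.$$

**The term $U$.** By (17), Lemma A.1(i) and Lemma D.2,
$$\mathbb EU\le-\frac cL\rho^2(\bar f,f_k)+C\delta,\qquad|U|\le CL^4.$$
On a typical pair, every $z$ between $\bar f(Y)$ and $f_k(Y)$ has $|\sqrt z-\sqrt\lambda|\le2\ell$. For such $z$,
$$|\partial_zD(\lambda,z)|\le2\ell\big(z^{-1/2}+\sqrt\lambda/z\big).$$
Integrating in $z$ gives $\mathbb EX^2\le CL\rho^2(\bar f,f_k)$. Also $\rho(\bar f,f_k')\le\rho(\bar f,f_k)$, because $f_k'$ lies between the two rules. Hence $\mathbb EU^2\le CL^7\rho^2(\bar f,f_k)+C\delta$. As before, $\mathbb Ee^{\eta U}\le1+C\delta$.

**Return to the sample.** Iterating these conditional bounds shows that $\prod_iZ_i$ and $\exp(\eta\sum_iU_i)$ each have Poisson expectation at most $(1+C\delta)^K\le C$. By (F3), their multinomial expectations are at most $C\sqrt n$. By Jensen's inequality, each of the last two terms of (16) has multinomial expectation at most $CL$. Thus
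$$\mathbb E\sum_iX_i\le CL^8\big(L+\log(1/w_{1,k})\big).$$
Atypical pairs add at most $CK\delta$, by Lemma A.1(i). ∎

### D.4 Proof of Theorem 4.8

For each $A\subset\{1,\dots,d\}$, take the list given by Lemma D.1 for the statistics in $A$. Weight the union of these lists by choosing $|A|$ uniformly, then $A$ uniformly among sets of that size, then a member of its list uniformly. Each member of the list for $A$ has
$$\log(1/w)\le C(|A|+1)\big(L+\log(d+1)\big).$$
Let $\hat p$ be the normalization of the estimator in Lemma D.3.

Fix $p^\star$ and $A$, and put $b=(G_k(p^\star))_{k\in A}$. By Lemma D.1 and Theorem 4.7, some member of the list for $A$ satisfies
$$\sum_ir(f_i,np_i^\star)\le nV_n(b)+C\le nR_n(\mathcal C_A(p^\star))+C(|A|+1)L^2.$$
By Lemma A.1(ii), its multinomial risk exceeds the left side by at most $CL^2$. Lemma D.3 and (F1) complete the proof. ∎
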